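# Uniform k-bit Hamming Compressed Sensing: The Amount of Measurements up to a Logarithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to a factor $\mathcal O(\log n)$, how many nonadaptive k-level linear measurements are needed to recover the d-level uniform quantization of every s-sparse signal in the unit ball of $\mathbb R^n$. An entry within distance $\rho\le 1/(4d)$ of a bin boundary may be assigned to either side. The answer is $\min\{s(1+1/(k\rho)),\ s^2(1+d/k),\ n(1+d/k)\}$. The three terms are the costs of reconstructing the signal and rounding it, of a coordinatewise majority vote, and of sampling every entry. The main contribution is the lower bound, which holds for all sensing matrices, thresholds and decoders. Above an explicit critical tolerance, the quantization is as expensive to acquire as the signal itself, up to the logarithm. Below it, exact recovery costs no more than approximate recovery, again up to the logarithm. The proof combines Bang's plank lemma with a family of ellipsoids adapted to the sensing matrix.**

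## I. Introduction

Compressed sensing (CS) [1][2] recovers a signal $x\in\mathbb R^n$ with $s$ nonzero entries from about $s\log(n/s)$ linear measurements. A digital system sends each measurement through a converter $Q_i$ with $k$ levels and keeps only

$$y_i=Q_i(\langle\phi_i,x\rangle),\qquad i=1,\dots,m.$$

The case $y=\mathrm{sign}(\Phi x)$ is 1-bit CS [3]. When the goal is an $\ell_2$ error $\epsilon$, the cost is well understood. Counting quantization cells gives $m=\Omega(s/(k\epsilon))$, and random matrices attain this up to logarithmic factors [4][5].

However, the output of a digital system is quantized too. *Hamming compressed sensing* (HCS), proposed by Zhou and Tao [6][7], therefore asks directly for the d-level quantization of $x$. Their decoder runs one nearest neighbor search per entry. For a fixed signal their bound asks for $\mathcal O(\log n)$ measurements, with a factor that blows up as an entry approaches a boundary of its bin. The questions behind this proposal have remained open. Is the quantization of a signal cheaper to acquire than the signal? How do $m$, $k$ and $d$ trade against each other in the best possible system?

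Earlier lower bounds reach only the two ends of this problem. Cell counting applies because the bins locate $x$ to $\ell_2$ error $\mathcal O(\sqrt s/d)$. It yields at most the order $\sqrt s\,d/k$, however strictly the boundaries must be respected. At the other end, exact support recovery from signs is tied to cover-free families [8][9]. It needs $\Omega(s^2\log n/\log s)$ measurements for large $n$ [9], but the argument uses arbitrarily small entries and says nothing once a tolerance is allowed. Approximate support recovery [10] and recent lower bounds for approximately sparse signals [11] concern other error criteria.

This paper answers both questions for nonadaptive systems that must work on all $s$-sparse signals in the unit ball. Let $\rho\le1/(4d)$ be the distance from a boundary within which either neighboring bin is accepted. We show that the optimal amount of measurements is

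$$\Psi=\min\Big\{s\Big(1+\frac1{k\rho}\Big),\ s^2\Big(1+\frac dk\Big),\ n\Big(1+\frac dk\Big)\Big\} \tag{1}$$

up to a factor $\mathcal O(\log n)$. The upper bounds use standard constructions. For the lower bound we must find, in an arbitrary system, a short sparse segment that crosses a bin boundary but no measurement threshold. Bang's lemma [12] has been used to find uncut edges of the hypercube [13][14]. Here the segment must also stay sparse, and one of its entries must stay centered on a boundary. We achieve this with regularized ellipsoids in radial isotropic position [15][16] that can be merged across supports.

The contributions, all within this model, are 1) the trade-off (1) among the five parameters, against all matrices, thresholds and decoders; 2) a critical tolerance, above which reconstructing and rounding is optimal up to the logarithm, and below which a coordinatewise decoder is; 3) the bound $\Omega(\min\{s/\rho,s^2,n\})$ for finding just the signs of the entries larger than $\rho\le 1/8$ in 1-bit CS; 4) for $\rho=0$, a refined lower bound, and the optimal amount for randomized systems up to a logarithm.

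## II. Quantization and Tolerance

The signals form the set

$$\mathcal X_s=\{x\in\mathbb R^n:\|x\|_0\le s,\ \|x\|_2\le1\}.$$

The signal quantizer splits $[-1,1]$ into $d$ equal bins, with inner boundaries $P=\{-1+2l/d:1\le l\le d-1\}$. Its encoder is $\alpha(u)=\#\{p\in P:p\le u\}$. As in [7], $k$ and $d$ count levels.

**Definition 1.** (**Measurement system**) *A k-level system consists of rows $\phi_1,\dots,\phi_m\in\mathbb R^n$ and threshold sets $\Theta_i\subset\mathbb R$ with $|\Theta_i|\le k-1$, all fixed in advance. It outputs*

$$y_i(x)=\#\{\tau\in\Theta_i:\tau\le\langle\phi_i,x\rangle\}.$$

Rows may be repeated, and each row may have its own nonuniform thresholds.

**Definition 2.** (**Tolerance**) *A system has tolerance $\rho$ if some decoder, given $y(x)$, returns for each $j$ a bin at distance at most $\rho$ from $x_j$, for every $x\in\mathcal X_s$. The least $m$ for which such a system exists is $m^*$.*

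Thus every entry farther than $\rho$ from all boundaries is quantized correctly. We read $1/\rho$ as $\infty$ when $\rho=0$, and define the critical tolerance

$$\rho_0=\frac{s}{(k+d)\min\{s^2,n\}}.$$

**Theorem 1.** (**Amount of measurements**) *There are absolute constants $c,C>0$ such that for all $1\le s\le n$, $k,d\ge2$ and $0\le\rho\le1/(4d)$,*

$$c\,\Psi\le m^*\le C\,\Psi\log(2n). \tag{2}$$

*If in addition $\rho\le\rho_0$, $s\ge2$ and $n\le s^a$, then $m^*\le Ca^2\Psi$.*

We prove the upper bounds in Section IV and the lower bound in Section V.

## III. Planks and Balanced Ellipsoids

The lower bound needs a way to move a signal away from many thresholds at once. The first tool is classical, and we include its short proof.

**Lemma 1.** (**Bang [12]**) *Given unit vectors $u_h$, offsets $o_h\in\mathbb R$ and widths $w_h>0$ for $h=1,\dots,N$, there are signs $\epsilon_h$ such that $\xi=\sum_h\epsilon_hw_hu_h$ satisfies $|\langle u_h,\xi\rangle-o_h|\ge w_h$ for all $h$.*

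*Proof:* Choose the signs to maximize $\|\xi\|_2^2-2\sum_h\epsilon_hw_ho_h$. Flipping $\epsilon_h$ changes this quantity by $4w_h^2-4\epsilon_hw_h(\langle u_h,\xi\rangle-o_h)$, which cannot be positive. ■

The point $\xi$ is short when the $u_h$ are spread over many directions, but the rows of an arbitrary matrix need not be. The next lemma spreads them by shrinking a small part of the space. Write $B$ for the Euclidean unit ball and $\mathbb R^S$ for the vectors supported in $S$.

**Lemma 2.** (**Balanced ellipsoid**) *Fix the rows and $\lambda>0$. For every $S\subset[n]$ there is a symmetric matrix $0\preceq K_S\preceq I$, supported on $S\times S$, with*

$$\operatorname{tr}K_S\ge|S|-\lambda m \tag{3}$$

*and the following property. Let $E_S=K_S^{1/2}B$ and $\sigma_i(S)=(\phi_i^TK_S\phi_i)^{1/2}=\max_{x\in E_S}\langle\phi_i,x\rangle$. Then every $x\in E_S$ satisfies*

$$\|x\|_2^2+\lambda\sum_{i:\,\sigma_i(S)>0}\frac{\langle\phi_i,x\rangle^2}{\sigma_i(S)^2}\le1. \tag{4}$$

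*Proof:* Restrict all rows to $S$. For $\zeta>0$, the map

$$K\mapsto\Big(I+\lambda\sum_i\frac{\phi_i\phi_i^T}{\phi_i^TK\phi_i+\zeta}\Big)^{-1}$$

is continuous and sends $\{0\preceq K\preceq I\}$ into itself. By Brouwer's theorem it has a fixed point $K_\zeta$, which satisfies

$$K_\zeta+\lambda\sum_i\frac{K_\zeta^{1/2}\phi_i\phi_i^TK_\zeta^{1/2}}{\phi_i^TK_\zeta\phi_i+\zeta}=I. \tag{5}$$

Each matrix in the sum has trace at most one, so $\operatorname{tr}K_\zeta\ge|S|-\lambda m$. Let $K_S$ be a subsequential limit as $\zeta\to0$. To obtain (4), evaluate the quadratic form (5) at a vector of $B$, drop the terms with $\sigma_i(S)=0$, and pass to the limit. ■

*Remark:* Equation (5) is a regularized version of the scaling of Tyler [15] and Forster [16]. The property we exploit is that (4) survives when its denominators are increased. So ellipsoids on many supports can be merged without losing a factor that depends on their number.

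## IV. Majority Vote based Recovery

A row can be compared with $N$ thresholds by repeating it $\lceil N/(k-1)\rceil$ times. Put $r=\lceil(d-1)/(k-1)\rceil\le1+2d/k$. Then $r$ measurements give $\alpha(\langle\phi,x\rangle)$ for any row $\phi$.

**Theorem 2.** (**Three schemes**) *Let $\ell=\max\{1,\lceil\log n/\log(2s)\rceil\}$.*

1. *Tolerance $0$ is attained with $rn$ measurements.*
2. *Tolerance $0$ is attained by Algorithm 1 with $\mathcal O(rs^2\min\{\log(2n),\ell^2\})$ measurements.*
3. *Tolerance $0<\rho\le1$ is attained with $\mathcal O\big(s\log(en/s)(1+1/(k\rho))\big)$ measurements.*

**Algorithm 1** Majority vote decoder

> **Input:** Levels $\alpha(\langle\phi_i,x\rangle)$ for a 0/1 matrix $\Phi$; supports $R_1,\dots,R_n$ of its columns.
> **Output:** The levels $\alpha(x_j)$.
> **for** $j=1$ to $n$ **do**
> &emsp;Form the histogram of $\alpha(\langle\phi_i,x\rangle)$, $i\in R_j$, over the $d$ levels;
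> &emsp;Return its most frequent level;
> **end for**

*Proof:* 1) Use the rows $e_1,\dots,e_n$.

2) Suppose that $|R_j|=w$ and $|R_j\cap R_l|<w/(2s)$ for all $j\ne l$. Fewer than $w/2$ rows of $R_j$ meet another nonzero entry of $x$. All the remaining rows have $\langle\phi_i,x\rangle=x_j$, so the vote is correct.

For one construction, take $w=\lceil12s\ln(2n)\rceil$ blocks of $8s$ rows, and give each column one uniformly random row in each block. Two columns share at least $w/(2s)$ rows with probability at most $(e/4)^{w/(2s)}<n^{-2}$. Hence a valid matrix exists.

For another, follow Kautz and Singleton [17]. Take a prime $q\in[2s\ell,4s\ell]$, and let the $R_j\subset\mathbb F_q^2$ be graphs of distinct polynomials of degree less than $\ell$. There are $q^\ell\ge n$ of them, $w=q$, and two graphs share at most $\ell-1$ points.

3) Consider the sets $\{\phi:|\langle\phi,u\rangle|\ge a\}$ with $\|u\|_0\le2s$. For a fixed support, each is a union of two half-spaces in dimension at most $2s$. Sauer's lemma and a count of supports show that this class has VC dimension $V=\mathcal O(s\log(en/s))$. The expected uniform deviation of empirical frequencies over $N$ samples is $\mathcal O(\sqrt{V/N})$ [18, Ch. 8].

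A standard Gaussian $g$ has $\Pr(|g|\ge1/2)>0.6$ and $\Pr(|g|\ge2)<0.05$. So there are $\mathcal O(V)$ rows such that, for every $2s$-sparse unit vector $u$, more than half have $|\langle\phi_i,u\rangle|\ge1/2$ and fewer than a quarter have $|\langle\phi_i,u\rangle|\ge2$. Compare each row with all multiples of $\rho/2$ in $[-3,3]$.

If $x,x'\in\mathcal X_s$ and $\|x-x'\|_2>\rho$, some row has $|\langle\phi_i,x\rangle|<2$ and $|\langle\phi_i,x-x'\rangle|>\rho/2$. One of its thresholds separates $x$ from $x'$. Therefore any consistent signal in $\mathcal X_s$ is within $\ell_2$ distance $\rho$ of $x$, and rounding it gives tolerance $\rho$. ■

This proves the upper bound in (2). If $\rho\le\rho_0$ then $\Psi=(1+d/k)\min\{s^2,n\}$, so parts 1) and 2) also give the last claim of Theorem 1.

*Remark:* Algorithm 1 has the form advocated in [7]. For each entry separately, it finds the nearest of $d$ constant reference words in Hamming distance.

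## V. Measurement Lower Bound

**Theorem 3.** (**Uncut segment**) *Let $2\le s\le n$, $k,d\ge2$, $0\le\rho\le1/(4d)$ and $c_0=10^{-7}$. Consider any k-level system with*

$$1\le m\le c_0\min\Big\{\frac{s}{k\rho},\ s^2\Big(1+\frac dk\Big),\ n\Big(1+\frac dk\Big)\Big\}. \tag{6}$$

*Then there are $j\in[n]$, $p\in P$, $\delta>\rho$ and signals $x^\pm\in\mathcal X_s$, supported in one set of at most $s$ coordinates, such that $y(x^+)=y(x^-)$ and $x^\pm_j=p\pm\delta$.*

The signals will be $x^\pm=(p\pm\delta)v+z$, with $v_j=1$ and $z_j=0$. The direction $v$ is chosen to be seen weakly by most rows. The shift $z$ moves the segment off the thresholds. A few rows cannot be moved while $x_j$ is held fixed, and we free those that matter by adding one coordinate for each.

*Proof:* By (6) we can choose $\delta\in(\rho,1/(3d)]$ with $mk\delta\le2c_0s$. Put

$$t=\lfloor s/2\rfloor\ge s/3,\qquad\lambda=\frac t{20m},\qquad L=\lfloor\log_2d\rfloor+1.$$

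Then

$$k\delta/\lambda\le120c_0. \tag{7}$$

Fix one matrix $K_S$ from Lemma 2 for every $S$. Let $P_0=P\cap[-1/3,1/3]$. It has at least $\max\{1,\lfloor d/3\rfloor\}\ge d/5$ points, spaced $2/d$ apart.

Draw a uniform $t$-subset $S\subset[n]$, a uniform $j\in S$, and an independent uniform $p\in P_0$. Write $T=S\setminus\{j\}$, $K=K_S$ and $\sigma_i=\sigma_i(S)$.

**Step 1: The direction.** By (3), the event $G=\{K_{jj}\ge1/2\}$ has probability at least $9/10$. On $G$, define

$$v=Ke_j/K_{jj},\qquad\psi_i=\langle\phi_i,v\rangle.$$

Then $v_j=1$. Since $Ke_j/\sqrt{K_{jj}}\in E_S$, we have $v\in\sqrt2E_S$. By (4),

$$\|v\|_2\le\sqrt2,\qquad|\psi_i|\le\sqrt2\sigma_i,\qquad\sum_{i:\,\sigma_i>0}\frac{\psi_i^2}{\sigma_i^2}\le\frac2\lambda. \tag{8}$$

Let $\Pi$ be the orthogonal projection onto the complement of $K^{1/2}e_j$, and put $F=K^{1/2}\Pi$. Then $FB\subset E_S\cap\mathbb R^T$. The width of $FB$ along row $i$ is $g_i=\|F^T\phi_i\|_2$, and

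$$g_i^2=\sigma_i^2-K_{jj}\psi_i^2.$$

A row with $\psi_i=0$ cannot separate $x^+$ from $x^-$. Call a row with $\psi_i\ne0$ *free* if $g_i^2\ge\sigma_i^2/2$, and *pinned* otherwise. A pinned row has $\psi_i^2>\sigma_i^2/2$, so by (8) there are at most $4/\lambda$ pinned rows.

**Step 2: The coordinate and the boundary.** For a pinned row $i$ and $\tau\in\Theta_i$, put $\Delta_{i\tau}=|\tau/\psi_i-p|$. Call the pair $(i,\tau)$ *near* if $\Delta_{i\tau}\le1/d$, and *far* otherwise. Call a pinned row *critical* if it has a near pair.

Given $(S,j)\in G$, a pair is near with probability at most $10/d$. So a pinned row is critical with probability at most

$$\min\{1,10k/d\}\le\pi_0:=\frac{20}{1+d/k}.$$

By (6), the expected number of critical rows on $G$ is at most $4\pi_0/\lambda\le4800c_0s$.

Say that $j$ *owns* row $i$ if $\sigma_i(T\cup\{j\})>\sigma_i(T\cup\{l\})$ for every $l\notin S$. Given $T$, each row has at most one owner, and $j$ is uniform over $n-t+1\ge n/2$ coordinates. Ownership does not depend on $p$. Hence the expected number of critical rows owned by $j$, on $G$, is at most $2\pi_0m/n\le40c_0$.

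We also need a bound on the total width that pinned rows will demand. For a far pair, define

$$f_{i\tau}(u)=\begin{cases}2\delta|\psi_i|/u&\text{if }3u>\Delta_{i\tau}|\psi_i|,\\0&\text{otherwise.}\end{cases}$$

Let $N$ be the number of near pairs, and put

$$W=3\delta dN+\sum_{(i,\tau)\text{ far}}\Big(f_{i\tau}(g_i)+\frac{12\delta}{L\Delta_{i\tau}}\Big).$$

Fix $(S,j)\in G$ and a pinned pair, and average its contribution over $p$.

- The near term contributes at most $3\delta d\cdot10/d=30\delta$.
- Put $R=3g_i/|\psi_i|$, which does not depend on $p$. The term $f_{i\tau}(g_i)$ equals $6\delta/R$ when $1/d<\Delta_{i\tau}<R$, and is absent or zero otherwise. If $R>1/d$, this event has probability at most $(Rd+1)/|P_0|\le10R$. So the term contributes at most $60\delta$.
- The expectation of $\mathbf 1\{\Delta_{i\tau}>1/d\}/\Delta_{i\tau}$ is at most $\frac5d\cdot2\sum_{l=0}^{d-1}\frac d{2l+1}\le10L$. So the last term contributes at most $120\delta$.

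There are at most $4k/\lambda$ pinned pairs, so $\mathbb E[W\mathbf 1_G]\le840k\delta/\lambda$.

We now apply Markov's inequality to the three expectations. With probability at least $6/10$, the event $G$ holds and

- (a) there are at most $s/2$ critical rows;
- (b) no critical row is owned by $j$;
- (c) $W\le8400k\delta/\lambda$.

Fix such a triple $(S,j,p)$.

**Step 3: Freeing the critical rows.** By (b), each critical row $i$ has a coordinate $l(i)\notin S$ with $\sigma_i(T\cup\{l(i)\})\ge\sigma_i$. Let $Z$ be the set of these coordinates. By (a), $|S\cup Z|\le s$. Define $\tilde\sigma_i$ as the largest of $\sigma_i$ and the numbers $\sigma_i(T\cup\{l\})$, $l\in Z$, and put

$$\tilde E=\Big\{x\in\mathbb R^{T\cup Z}:\|x\|_2^2+\lambda\sum_{i:\,\tilde\sigma_i>0}\frac{\langle\phi_i,x\rangle^2}{\tilde\sigma_i^2}\le1\Big\}. \tag{9}$$

By (4), $\tilde E$ contains $FB$ and every $E_{T\cup\{l\}}$ with $l\in Z$. Here we use that a row of width zero on an ellipsoid vanishes on it.

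Write $\tilde E=HB$ for a matrix $H$, and put $h_i=\|H^T\phi_i\|_2$. The inclusions give $h_i\ge g_i$ and $h_i\ge\sigma_i(T\cup\{l\})$ for $l\in Z$. Consequently

$$h_i^2\ge\tilde\sigma_i^2/2\ \text{ for free rows},\qquad h_i\ge\sigma_i\ \text{ for critical rows}. \tag{10}$$

**Step 4: Scaling the new ellipsoid.** The new coordinates may bring far thresholds within reach. We control this by averaging over $\theta\in\{1,1/2,\dots,2^{1-L}\}$. For a far pair, the nonzero values of $f_{i\tau}(\theta h_i)$ are below $6\delta/\Delta_{i\tau}$ and form a geometric sequence with ratio two. Their average over $\theta$ is thus at most $12\delta/(L\Delta_{i\tau})$. So some $\theta\in[1/d,1]$ satisfies

$$\sum_{(i,\tau)\text{ far}}f_{i\tau}(\theta h_i)\le\sum_{(i,\tau)\text{ far}}\frac{12\delta}{L\Delta_{i\tau}}. \tag{11}$$

We look for a shift of the form $z=F\xi'+\theta H\xi''$. With $\xi=(\xi',\xi'')\in\mathbb R^{2n}$,

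$$\langle\phi_i,z\rangle=\langle b_i,\xi\rangle,\qquad b_i=(F^T\phi_i,\ \theta H^T\phi_i),\qquad\beta_i:=\|b_i\|_2=\sqrt{g_i^2+\theta^2h_i^2}.$$

Every such $z$ is supported in $T\cup Z$, so $z_j=0$. Also $\|z\|_2\le\sqrt2\|\xi\|_2$, because $FB$ and $HB$ lie in $B$.

**Step 5: Avoiding the thresholds.** Select three groups of pairs $(i,\tau)$: all pairs of free rows, all near pairs, and the far pairs with $2\beta_i>\Delta_{i\tau}|\psi_i|$. Each selected pair has $\beta_i>0$. Apply Lemma 1 to them, with unit vector $b_i/\beta_i$, offset $(\tau-p\psi_i)/\beta_i$ and width $w_i=2\delta|\psi_i|/\beta_i$. We obtain $\xi=\sum\pm w_ib_i/\beta_i$ such that

$$|p\psi_i+\langle b_i,\xi\rangle-\tau|\ge2\delta|\psi_i|\quad\text{for every selected pair.} \tag{12}$$

We bound $\|\xi\|_2$ group by group.

*Free rows.* Let $\eta=(\eta',\eta'')$ be a unit vector. Use $\beta_i\ge g_i$ and $\beta_i\ge\theta h_i$, then the definition of a free row and (10), and finally (4) and (9). This gives

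$$\sum_{i\text{ free}}\frac{\langle b_i,\eta\rangle^2}{\beta_i^2}\le4\sum_{i\text{ free}}\Big(\frac{\langle\phi_i,F\eta'\rangle^2}{\sigma_i^2}+\frac{\langle\phi_i,H\eta''\rangle^2}{\tilde\sigma_i^2}\Big)\le\frac4\lambda.$$

By (8), $\sum_{i\text{ free}}w_i^2\le16\delta^2/\lambda$. Each row has fewer than $k$ thresholds. By Cauchy–Schwarz, the free rows contribute to $\xi$ a vector of norm at most

$$k\cdot\frac{4\delta}{\sqrt\lambda}\cdot\frac2{\sqrt\lambda}=\frac{8k\delta}\lambda.$$

*Near pairs.* By (10) and (8), $\beta_i\ge\theta h_i\ge|\psi_i|/(\sqrt2d)$. So $w_i\le3\delta d$.

*Selected far pairs.* Put $u=\max\{g_i,\theta h_i\}$. Then $u\le\beta_i$ and $3u\ge2\beta_i>\Delta_{i\tau}|\psi_i|$. So

$$w_i\le f_{i\tau}(u)\le f_{i\tau}(g_i)+f_{i\tau}(\theta h_i).$$

By (11), the last two groups have total width at most $W$. With (c) and (7),

$$\|\xi\|_2\le8408\,k\delta/\lambda<1/5.$$

It remains to check the far pairs that were not selected. They satisfy $|\langle b_i,\xi\rangle|\le\beta_i\le\Delta_{i\tau}|\psi_i|/2$, and hence

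$$|p\psi_i+\langle b_i,\xi\rangle-\tau|\ge\Delta_{i\tau}|\psi_i|/2>\delta|\psi_i|. \tag{13}$$

**Step 6: The two signals.** Put $x^\pm=(p\pm\delta)v+z$. Both are supported in $S\cup Z$, and $x_j^\pm=p\pm\delta$. Moreover,

$$\|x^\pm\|_2\le\sqrt2\,(1/3+1/6+1/5)<1.$$

Finally, $\langle\phi_i,x^\pm\rangle=p\psi_i+\langle b_i,\xi\rangle\pm\delta\psi_i$. These two values coincide if $\psi_i=0$. Otherwise, by (12) and (13), they lie on the same side of every threshold of row $i$. Therefore $y(x^+)=y(x^-)$. ■

*Proof of the lower bound in Theorem 1:* No bin is within $\rho$ of both $p-\delta$ and $p+\delta$ when $p\in P$ and $\delta>\rho$. So a system of tolerance $\rho$ admits no pair $x^\pm$ with equal measurements and $x_j^\pm=p\pm\delta$.

The midpoints of the $d$ bins, placed in the first coordinate, must give distinct outputs. Along this line the output changes at most $m(k-1)$ times. Thus $m\ge1$ and $m(k-1)\ge d-1$, which gives $m\ge(1+d/k)/3$. This settles $s=1$.

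Next we show $m\ge s/2$. Otherwise, the orthogonal projection $\Pi$ onto $\ker\Phi\cap\mathbb R^{[s]}$ has $\Pi_{jj}>1/2$ for some $j$. Take $v=\Pi e_j/\Pi_{jj}$, $p\in P_0$ and $\delta=1/(3d)$. The signals $(p\pm\delta)v$ lie in $\mathcal X_s$ and form a forbidden pair.

For $s\ge2$, Theorem 3 shows that $m$ exceeds the right side of (6). Together with $m\ge s/2$, this gives $m\ge c_0\Psi/2$. ■

*Remark:* In each case the confused signals are supported in one set of at most $s$ coordinates. So the lower bound holds even if the decoder is given such a set for free.

**Corollary 1.** (**Signs of large entries**) *Let $2\le s\le n$ and $0\le\rho\le1/8$. Suppose that $\mathrm{sign}(\Phi x)$, with $\mathrm{sign}(0)=1$, determines the sign of every entry with $|x_j|>\rho$, for all $s$-sparse unit vectors $x$. Then $m=\Omega(\min\{s/\rho,s^2,n\})$.*

*Proof:* Apply Theorem 3 with $k=d=2$ and all thresholds zero, so that $p=0$. Normalizing $x^\pm$ keeps the signs of their measurements and does not shrink their entries. ■

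This is tight up to logarithmic factors, by [4] for the first term and by parts 1) and 2) of Theorem 2 for the others.

## VI. Phase Diagram and Trade-offs

### A. Phase diagram for the tolerance

Theorem 1 divides the range $0\le\rho\le1/(4d)$ into three regimes. Each row below holds up to a factor $\mathcal O(\log n)$.

| Regime | Amount of measurements | Optimal scheme |
|---|---|---|
| $\rho\ge\rho_0$ | $s(1+1/(k\rho))$ | reconstruct, then round |
| $\rho\le\rho_0$, $s^2\le n$ | $s^2(1+d/k)$ | majority vote |
| $\rho\le\rho_0$, $s^2>n$ | $n(1+d/k)$ | sample every entry |

In the first regime the cost does not depend on $d$. Even one bit per entry costs as much as reconstructing the whole signal to $\ell_2$ error $\rho$. Asking only for the quantization saves more than a logarithm only below $\rho_0$, which equals $1/(s(k+d))$ when $s^2\le n$.

In the other two regimes the cost does not depend on $\rho$. Levels can replace measurements in inverse proportion until $k$ reaches $d$. Further levels then give no polynomial gain for as long as $\rho\le\rho_0$. In particular, exact recovery needs $\Omega(\min\{s^2,n\})$ measurements with converters of any finite resolution.

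### B. Zero tolerance and randomized systems

At $\rho=0$ we can show that a logarithmic dependence on $n$ is necessary. We can also treat guarantees for one signal at a time, which is the type considered in [7]. Put $D=\max\{1,(d-1)/(k-1)\}$, which has the order of $1+d/k$.

**Theorem 4.** (**Zero tolerance**)

1. *If $2\le s\le n$, every system with tolerance $0$ and $m\ge2$ satisfies*
$$m\ge D\lfloor s/2\rfloor^2\Big\lfloor\frac{\log(n/2)}{\log m}\Big\rfloor.$$
2. *If a random system returns $\alpha(x_1),\dots,\alpha(x_n)$ with probability at least $3/4$ for each fixed $x\in\mathcal X_s$, then $m\ge Ds/2$. For $0<\eta\le1/4$, success probability $1-\eta$ is attained with $m=\mathcal O(Ds\log(n/\eta))$.*

*Proof:* Say that row $i$ *serves* $(j,p)$ against $Z\subset[n]\setminus\{j\}$ if $\phi_{ij}\ne0$, the row vanishes on $Z$, and $p\phi_{ij}\in\Theta_i$. Suppose that no row does. Then, for almost every $z\in\mathbb R^Z$, the point $pe_j+z$ lies on no threshold of a row with $\phi_{ij}\ne0$. So $(p\pm\epsilon)e_j+z$ have equal measurements for all small $\epsilon$. They belong to $\mathcal X_s$ if $|Z|\le s-1$ and $\|z\|_2,\epsilon\le1/d$.

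1) We adapt the own-subset argument for cover-free families [19], following the link to 1-bit CS in [9]. Put $t=\lfloor s/2\rfloor$ and $b=\lfloor\log(n/2)/\log m\rfloor$, and assume $b\ge1$. Let $R_j$ be the support of column $j$.

At most $m^b\le n/2$ columns contain a nonempty set of at most $b$ rows that lies in no other column. Choose $j_1,\dots,j_t$ among the remaining columns. For $a\le t$ and $p\in P$, consider the rows $i\in R_{j_a}\setminus(R_{j_1}\cup\dots\cup R_{j_{a-1}})$ with $p\phi_{ij_a}\in\Theta_i$.

If there were at most $tb$ such rows, at most $t$ other columns would cover them. Together with $j_1,\dots,j_{a-1}$, these columns would form a set of size at most $s-1$ against which no row serves $(j_a,p)$. This is impossible, so there are more than $tb$ such rows for each of the $d-1$ boundaries. A row is counted for at most $\min\{k-1,d-1\}$ boundaries. Hence each $j_a$ brings at least $Dtb$ new rows, and $m\ge Dt^2b$.

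2) Draw $j\in[s]$ and $p\in P$ uniformly, and put $Z=[s]\setminus\{j\}$. Draw $z$ uniformly from the ball of radius $1/d$ in $\mathbb R^Z$. A given row serves $(j,p)$ against $Z$ with probability at most $1/(Ds)$. By Fatou's lemma, as $\epsilon\to0$, the probability that $(p\pm\epsilon)e_j+z$ have equal measurements has lower limit at least $1-m/(Ds)$. The decoder then fails on one of the two signals. So $1-m/(Ds)\le1/2$.

For the upper bound, use the random blocks from Theorem 2 with $w=\lceil4\ln(n/\eta)\rceil$, as in standard hashing sketches [20]. In each block, the row of $j$ avoids all other nonzero entries with probability at least $7/8$. By Hoeffding's inequality, the vote for $j$ fails with probability at most $e^{-w/4}\le\eta/n$. ■

*Remark:* Two questions are not settled here. One is the remaining logarithmic factor in (2), which at $\rho=0$ and $k=d=2$ includes the classical gap for cover-free families. The other is the optimal amount of measurements for randomized systems with $\rho>0$.

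## References

[1] D. L. Donoho, "Compressed sensing," *IEEE Transactions on Information Theory*, vol. 52, no. 4, 2006.

[2] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Transactions on Information Theory*, vol. 52, no. 12, 2006.

[3] P. T. Boufounos and R. G. Baraniuk, "1-bit compressive sensing," in *CISS*, 2008.

[4] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Transactions on Information Theory*, vol. 59, no. 4, 2013.

[5] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[6] T. Zhou and D. Tao, "1-bit Hamming compressed sensing," in *ISIT*, 2012.

[7] T. Zhou and D. Tao, "k-bit Hamming compressed sensing," in *ISIT*, 2013.

[8] S. Gopi, P. Netrapalli, P. Jain, and A. Nori, "One-bit compressed sensing: Provable support and vector recovery," in *ICML*, 2013.

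[9] J. Acharya, A. Bhattacharyya, and P. Kamath, "Improved bounds for universal one-bit compressive sensing," in *ISIT*, 2017.

[10] N. Matsumoto, A. Mazumdar, and S. Pal, "Improved support recovery in universal one-bit compressed sensing," *IEEE Transactions on Information Theory*, 2024.

[11] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750.

[12] T. Bang, "A solution of the 'plank problem'," *Proceedings of the American Mathematical Society*, vol. 2, 1951.

[13] G. Yehuda and A. Yehudayoff, "Slicing the hypercube is not easy," arXiv:2102.05536.

[14] O. Klein, "Slicing all edges of an $n$-cube requires $n^{2/3}$ hyperplanes," in *FOCS*, 2023.

[15] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Annals of Statistics*, vol. 15, 1987.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, 2002.

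[17] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Transactions on Information Theory*, vol. 10, 1964.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Z. Füredi, "On r-cover-free families," *Journal of Combinatorial Theory, Series A*, vol. 73, 1996.

[20] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *ICALP*, 2002.
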